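# Sparse Grid Inducing Points for Product Kernels: A Sharp Quadratic Bound Uniform in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inducing points on a sparse grid make a Gaussian process with a product kernel cheap to sample. We determine how many extra points this structure can cost when the dimension $d$ is not fixed, measuring error by the 2-Wasserstein distance on $L_2([0,1]^d)$. For every product of continuous, strictly positive definite correlation functions and every $N$, some generalized sparse grid with at most $N^2$ points is within a factor $\sqrt2$ of the best rank-$N$ approximation. The exponent 2 is optimal, already among product Matérn kernels. For smoothness $\nu<1$, letting first $d$ and then the lengthscale tend to infinity, the best sparse grids need $N^{(2\nu+2)4^{-\nu}+o(1)}$ inducing points where $N$ random ones suffice. For every fixed smoothness and lengthscale, the loss is exponential in $d$. For product Matérn kernels on the standard dyadic sparse grid, with level proportional to $d$, we also find the exact exponential rate of the Wasserstein error.

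## 1 Introduction

Sample paths of *Gaussian processes* (GPs) are needed in Bayesian optimization, simulation and uncertainty quantification. Exact draws are expensive, so a GP is often replaced by its conditional mean given finitely many inducing points (Quiñonero-Candela and Rasmussen, 2005). For product kernels, sparse grids reduce the resulting linear algebra to univariate computations (Plumlee, 2014). Chen and Tuo (2024) build a sampler on this idea. For a product Matérn kernel of smoothness $\nu$ and a sparse grid of $n$ points, they bound the 2-Wasserstein error by $\mathcal O(n^{-\nu}(\log n)^{(\nu+2)(d-1)+d+1})$, with $d$ fixed.

The usual reason for choosing a sparse grid, however, is that $d$ is large. This article asks how far such a guarantee can be improved uniformly in $d$, when both the univariate points and the shape of the grid may be optimized.

For fixed $d$, sparse grids have the optimal order of mean square error for classical product fields (Ritter, 2000), and Griebel et al. (2025) give refined bounds for kernel interpolation. Upper bounds for large $d$ exploit a decay in the importance of the coordinates (Wasilkowski and Woźniakowski, 1999; Addy et al., 2025). Unstructured designs are well understood. Lifshits and Tulyakova (2006) showed that the necessary Karhunen–Loève (KL) rank grows exponentially in $d$, at a rate equal to the entropy of the univariate spectrum; see also Khartov (2015). Suitable random points lose only a logarithmic factor in size and a constant factor in error against KL truncation (Lu and Wang, 2022).

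The closest lower bound we know is due to Plaskota (2000). He proved that the exponent of discrepancy of sparse grids is at least 2.1933, whereas random points give 2. That result concerns integration of the Wiener sheet in absolute error. We know of no earlier sharp comparison between sparse grids and arbitrary designs that is uniform over dimensions and product kernels.

Our contributions are as follows. All errors are in $L_2([0,1]^d)$.

- For every product of continuous, strictly positive definite correlation functions, a generalized sparse grid with at most $N^2$ points attains the optimal rank-$N$ error up to a factor $\sqrt2$. No smoothness or decay of coordinate importance is assumed.
- For every $\theta<2$ there is a product Matérn kernel and a sequence $N=N_d$ such that, as $d\to\infty$, $N$ random inducing points have vanishing error, while every sparse grid with $N^\theta$ points is asymptotically no better than the zero function.
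- For every product Matérn kernel with a fixed base kernel, sparse grids lose a factor exponential in $d$. This holds for all samplers whose paths are combinations of the kernel translates at the grid points.
- For these kernels and the grid of Chen and Tuo, with level proportional to $d$, we find the critical level and the exact Wasserstein error exponent. Above the critical level, the coupling used in their proof overestimates the error by a factor exponential in $d$.

Section 2 fixes the setting, Section 3 explains the results, Section 4 gives examples, and Section 5 concludes. Formal statements and proofs are in Appendix A.

## 2 Background

Sections 2.1 and 2.2 introduce the kernels and their covariance operators. Sections 2.3 and 2.4 describe the approximation and the designs.

### 2.1 Assumptions

Throughout, $Z\sim\mathcal{GP}(0,K)$ is a random element of $L_2=L_2([0,1]^d)$, and
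$$K(\mathbf x,\mathbf x')=\prod_{j=1}^dK_j(x_j,x_j').\tag{1}$$
Each $K_j$ is continuous and strictly positive definite on $[0,1]$, with $K_j(x,x)=1$. Thus $\mathbb E\|Z\|^2=1$.

By the *Matérn case* we mean that every $K_j$ equals
$$K_0(x,x')=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu\mathsf K_\nu(z),\qquad z=\sqrt{2\nu}\,\frac{|x-x'|}{\omega},$$
where $\mathsf K_\nu$ is the modified Bessel function and $\nu,\omega>0$ do not depend on $d$.

### 2.2 GP review

**Operators.** Let $\mathcal H=\bigotimes_j\mathcal H_j$ be the reproducing kernel Hilbert space of $K$ on the cube, and let $J:\mathcal H\to L_2$ be the inclusion. The covariance operator of $Z$ is $C=JJ^*=\bigotimes_jC_j$. We also use
$$\rho=J^*J=\int K(\cdot,\mathbf x)\otimes K(\cdot,\mathbf x)\,d\mathbf x=\bigotimes_j\rho_j .$$
Both operators have trace one and infinite rank, and their positive eigenvalues agree.

**Optimal error.** The distance $W_2(Z,Y)$ is the infimum of $(\mathbb E\|Z-Y\|_{L_2}^2)^{1/2}$ over all couplings. Let $\varepsilon_N^2$ be the sum of all eigenvalues of $C$ except the $N$ largest. If $Y$ has paths in an $N$-dimensional space $V$, then
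$$W_2^2(Z,Y)\ge\mathbb E\operatorname{dist}(Z,V)^2\ge\varepsilon_N^2.\tag{2}$$
The KL truncation attains equality. The zero function has error 1.

**Entropy.** For a probability vector $q$, put $H(q)=\sum_iq_i\log(1/q_i)$, and let $h(x)=H((1-x,x))$. In the Matérn case, $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $C_0$, and $H=H(\lambda)$.

### 2.3 Inducing points approximation

For a finite set $U\subset[0,1]^d$, the inducing points approximation is
$$\hat Z_U=K(\cdot,U)K(U,U)^{-1}Z(U).$$
Let $V_U=\operatorname{span}\{K(\cdot,\mathbf u):\mathbf u\in U\}$, and let $\Pi_U$ be the orthogonal projection onto $V_U$ in $\mathcal H$. Define
$$v(U)=\mathbb E\|\hat Z_U\|^2=\operatorname{tr}(\rho\Pi_U),\qquad \operatorname{err}(U)^2=\mathbb E\|Z-\hat Z_U\|^2=1-v(U).$$
The triangle inequality and the natural coupling give
$$1-\sqrt{v(U)}\le W_2(Z,\hat Z_U)\le\operatorname{err}(U).\tag{3}$$

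### 2.4 Sparse grids

Choose distinct points $x_{j,1},x_{j,2},\ldots\in[0,1]$ for each coordinate $j$. Let $\Lambda\subset\{1,2,\ldots\}^d$ be finite and *downward closed*: if $\mathbf a\in\Lambda$ and $\mathbf b\le\mathbf a$ coordinatewise, then $\mathbf b\in\Lambda$. A *generalized sparse grid* (cf. Gerstner and Griebel, 2003) is a set
$$U=\{(x_{1,a_1},\ldots,x_{d,a_d}):\mathbf a\in\Lambda\}.$$
Equivalently, it is a union of full grids built from nested univariate sets.

The *standard grid*, used by Chen and Tuo, is
$$\mathcal U(\eta,d)=\bigcup_{t_1+\cdots+t_d=\eta}\mathcal U_{t_1}\times\cdots\times\mathcal U_{t_d},\qquad\mathcal U_t=\{i2^{-t}:1\le i<2^t\}.$$
It arises from the *dyadic sequence* $\frac12,\frac14,\frac34,\frac18,\ldots$.

Let $\psi_{j,1},\psi_{j,2},\ldots$ be obtained from $K_j(\cdot,x_{j,1}),K_j(\cdot,x_{j,2}),\ldots$ by Gram–Schmidt in $\mathcal H_j$. By downward closure, the products $\bigotimes_j\psi_{j,a_j}$ with $\mathbf a\in\Lambda$ lie in $V_U$. They therefore form an orthonormal basis of $V_U$. With independent standard normal $\xi_{\mathbf a}$, this gives
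$$\hat Z_U\overset{d}{=}\sum_{\mathbf a\in\Lambda}\xi_{\mathbf a}\bigotimes_j\psi_{j,a_j},\qquad v(U)=\sum_{\mathbf a\in\Lambda}\prod_jp_{j,a_j},\quad p_{j,a}=\langle\psi_{j,a},\rho_j\psi_{j,a}\rangle.\tag{4}$$

Our lower bounds cover a larger class. Call $U$ *anchored* at $\mathbf c\in[0,1]^d$ if replacing any coordinate $u_j$ of any $\mathbf u\in U$ by $c_j$ gives a point of $U$. Every generalized sparse grid is anchored, with $c_j=x_{j,1}$.

## 3 The cost of sampling with sparse grids

### 3.1 Upper bound

**Choice of grid.** Theorem A.6 shows that for every kernel (1) and every $N$, there is a generalized sparse grid with
$$|U|\le N^2,\qquad W_2(Z,\hat Z_U)\le\operatorname{err}(U)\le\sqrt2\,\varepsilon_N.\tag{5}$$

We draw the univariate sequences by volume sampling. Its usual guarantees lose a constant factor in size and in error (Guruswami and Sinop, 2012), and applying them in each coordinate compounds the loss exponentially in $d$. We prove a different comparison: $k$ volume-sampled points capture, on average, at least the sum of the $k$ largest *pairwise products* of eigenvalues. This comparison passes to tensor products without loss.

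**Complexity.** Once the univariate functions in (4) are evaluated, a draw at $n_s$ locations takes $\mathcal O(d\,n_s|U|)$ operations. By (5), whenever the KL rank needed for error $\varepsilon$ is polynomial in $d$ and $1/\varepsilon$, so is the size of a suitable sparse grid.

### 3.2 Lower bound

In the Matérn case, $e^{Hd+o(d)}$ unstructured inducing points are necessary and sufficient for any fixed error in $(0,1)$, and independent uniform points will do (Lemma A.3). Theorem A.8 shows that anchored designs need a strictly larger exponential rate. For $\nu<1$, the ratio of the best anchored rate to $H$ tends, as $\omega\to\infty$, to
$$\gamma_\nu=(2\nu+2)\,4^{-\nu}.\tag{6}$$
Since $\gamma_\nu\to2$ as $\nu\to0$, the exponent in (5) is optimal (Theorem A.9).

The reason is a symmetry. The space $V_U$ of an anchored design is invariant under one reflection in each coordinate. It therefore captures the same variance from the true covariance as from its average over these reflections, and that average has larger entropy.

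### 3.3 The standard grid

Consider the Matérn case. Let $\Delta_t=\Pi_{\mathcal U_t}-\Pi_{\mathcal U_{t-1}}$ on $\mathcal H_0$, with $\mathcal U_0=\varnothing$. The dyadic points are dense, so these orthogonal projections sum to the identity. Hence
$$\mathbb P(A=s,B=t)=\|\Delta_s\rho_0^{1/2}\Delta_t\|_{\rm HS}^2\tag{7}$$
defines a symmetric law, with $\mathbb P(A=t)=\operatorname{tr}(\rho_0\Delta_t)$. Put $a_0=\mathbb EA$ and
$$g(a)=(a-1)\log2+a\log a-(a-1)\log(a-1),$$
$$I(a)=\sup_{\theta\ge0}\big\{\theta a-\log\mathbb Ee^{\theta(A+B)/2}\big\},\qquad I_0(a)=\sup_{\theta\ge0}\big\{\theta a-\log\mathbb Ee^{\theta A}\big\}.$$

For $a>1$, the grid $\mathcal U(\lfloor ad\rfloor,d)$ has $e^{g(a)d+o(d)}$ points. By Theorem A.11, its error tends to 1 if $a<a_0$. If $a>a_0$, then
$$W_2^2=e^{-I(a)d+o(d)},\qquad\operatorname{err}^2=e^{-I_0(a)d+o(d)},\qquad I(a)>I_0(a)>0 .$$

## 4 Examples

The following examples are consequences of Theorems A.8, A.11 and A.12. Write $N_*=e^{Hd}$.

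**Exponential kernel.** Take $\nu=1/2$. Letting $d\to\infty$ and then $\omega\to\infty$, the numbers of inducing points needed for a fixed error in $(0,1)$ are:

| Design | Number of points |
|---|---|
| Optimal, or independent uniform | $N_*^{1+o(1)}$ |
| Best generalized sparse grid | $N_*^{3/2+o(1)}$ |
| Standard grid | $N_*^{7/3+o(1)}$ |

The second row is attained with the dyadic sequence. The improvement from $7/3$ to $3/2$ therefore needs only a different index set, and no other choice of univariate points improves the limiting exponent.

**Rough kernels.** If we then let $\nu\to0$, the exponent of the best grid tends to 2, while that of the standard grid tends to infinity. Thus no polynomial analogue of (5) holds for the standard grid.

**Short lengthscales.** For every $\nu$, including the value $3/2$ in the experiments of Chen and Tuo, and for small fixed $\omega$, the standard grid needs at least $N_*(c_\nu\log(1/\omega))^d$ points as $d\to\infty$. Here $c_\nu>0$ depends only on $\nu$.

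## 5 Conclusion

For product kernels and $L_2$ error, restricting the inducing points to a generalized sparse grid at most squares their number, at the cost of a factor $\sqrt2$ in error. No smaller power works uniformly in the dimension.

The grid in the upper bound depends on the kernel and is obtained by a probabilistic argument. The lower bounds are asymptotic in $d$, and the explicit exponents concern $\nu<1$ and long lengthscales. For $\nu\ge1$ we prove an exponential loss for the best grid but do not evaluate its rate. All results concern the prior.

## Appendix A. Theorems

### A.1 Preliminaries

Reading products of eigenvalues as a product probability measure, as in part (c) below, is the method of Lifshits and Tulyakova (2006).

**Lemma A.1.** *Let $p_j,q_j$ be probability vectors on the positive integers, and let $\mathbf p=\bigotimes_{j\le d}p_j$ and $\mathbf q=\bigotimes_{j\le d}q_j$.*

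*(a) If every $p_j$ is nonincreasing, the sum of the $N$ largest entries of $\mathbf p$ equals $\mathbf p(\Lambda)$ for a downward closed $\Lambda$ with $|\Lambda|\le N$.*

*(b) If $\sum_{a\le k}p_{j,a}\le\sum_{a\le k}q_{j,a}$ for all $j,k$, then $\mathbf p(\Lambda)\le\mathbf q(\Lambda)$ for every downward closed $\Lambda$.*

*(c) If $0<H(q)<\infty$, the sum of the $\lceil e^{Rd}\rceil$ largest entries of $q^{\otimes d}$ tends to 0 for $R<H(q)$ and to 1 for $R>H(q)$.*

*Proof.* (a) Sort the positive entries decreasingly, break ties by increasing $\sum_ja_j$, and keep at most the first $N$.

(b) Quantile coupling gives $\mathbf A\sim\mathbf p$ and $\mathbf B\sim\mathbf q$ with $\mathbf B\le\mathbf A$.

(c) Fix $\delta>0$. By the law of large numbers, the entries between $e^{-d(H(q)+\delta)}$ and $e^{-d(H(q)-\delta)}$ have total mass tending to one. There are at most $e^{d(H(q)+\delta)}$ of them, and any $N$ of them have mass at most $Ne^{-d(H(q)-\delta)}$. ∎

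**Lemma A.2.** *In the Matérn case, let $p_a$ be the numbers in (4) for the dyadic sequence. Put $b=2\nu$ if $\nu<1$, and $b=1$ otherwise.*

*(a) We have $\sum_ap_a=1$ and $\sum_{i>n}\lambda_i\le\sum_{a>n}p_a\le c_\nu(\omega n)^{-b}$ for $n\ge1$. Moreover, $0<H<\infty$, and $\sum_i\lambda_i^{1-s}<\infty$ for some $s>0$.*

*(b) No function $K_0(\cdot,c)$ with $c\in[0,1]$ is an eigenfunction of $C_0$.*

*(c) Let $\nu<1$, and define*
$$\tau=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\Big(\frac{\nu}{2\omega^2}\Big)^{\nu},\qquad\alpha=1-\lambda_1,\qquad\beta=\min_{c\in[0,1]}\int_0^1\big(1-K_0(x,c)^2\big)\,dx.$$
*As $\omega\to\infty$,*
$$\alpha\sim\frac{\tau}{(2\nu+1)(\nu+1)},\qquad\beta\sim1-p_1\sim\gamma_\nu\alpha,\qquad H\sim\alpha\log\frac1\tau,$$
*and $\sum_{a\ge2}p_a\log(a(a-1))=\mathcal O(\tau)$.*

*Proof.* (a) The expansion of $\mathsf K_\nu$ at zero gives $1-K_0(x,y)\le c_\nu'(|x-y|/\omega)^b$. Every $x$ is within $2/n$ of some $u$ among the first $n$ dyadic points. The conditional variance at $x$ is at most $1-K_0(x,u)^2\le2(1-K_0(x,u))$. Integration gives $1-\sum_{a\le n}p_a\le c_\nu(\omega n)^{-b}$, and (2) gives the comparison with the eigenvalues. It follows that $\lambda_n=\mathcal O(n^{-1-b})$, which proves both finiteness claims. Finally, $H>0$ because $\lambda_2>0$.

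(b) Suppose that the eigenvalue is $\lambda$. The signed measure $m=K_0(y,c)\,dy-\lambda\delta_c$ on $[0,1]$ satisfies $\int K_0(x,y)\,m(dy)=0$ for $x\in[0,1]$. Hence $\iint K_0\,dm\,dm=0$. The Matérn spectral density is positive everywhere, so the Fourier transform of $m$ vanishes. This is impossible, since $m$ has a nonzero absolutely continuous part.

(c) The same expansion gives $1-K_0(x,y)=\tau|x-y|^{2\nu}(1+o(1))$ uniformly on $[0,1]^2$. The integral $\int_0^1|x-c|^{2\nu}dx$ is smallest at $c=1/2$. Therefore
$$\beta\sim1-p_1\sim\frac{2\cdot4^{-\nu}\tau}{2\nu+1},\qquad1-\sum_i\lambda_i^2=\iint(1-K_0^2)\sim\frac{2\tau}{(2\nu+1)(\nu+1)}.$$
Since $\lambda_1\ge\sum_i\lambda_i^2$, we have $\alpha=\mathcal O(\tau)$. The bounds $(1-\alpha)^2\le\sum_i\lambda_i^2\le(1-\alpha)^2+\alpha^2$ now give the formula for $\alpha$, and hence $\beta/\alpha\to\gamma_\nu$.

Summation by parts and (a) show that $\sum_{a\ge2}p_a\log(a(a-1))$ and $\sum_{i\ge2}\lambda_i\log(i(i-1))$ are $\mathcal O(\tau)$. Apply Gibbs' inequality with the probability vector $q_1=1-\alpha$, $q_i=\alpha/(i(i-1))$ for $i\ge2$. It gives $H\le h(\alpha)+\mathcal O(\tau)$. Also $H\ge h(\alpha)$, so $H\sim\alpha\log(1/\tau)$. ∎

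The next lemma is known in substance (Lifshits and Tulyakova, 2006; Lu and Wang, 2022). We include the classical Monte Carlo argument for uniform points.

**Lemma A.3.** *In the Matérn case, let $d\to\infty$. If $R<H$, then $W_2(Z,\hat Z_U)\to1$ for all designs with $|U|\le e^{Rd}$. If $R>H$ and $U$ consists of $\lceil e^{Rd}\rceil$ independent uniform points, then $\mathbb E\operatorname{err}(U)^2\to0$.*

*Proof.* The first claim follows from (2), (3) and Lemma A.1(c).

For the second, let $n=|U|$ and let $\phi_i$ be the orthonormal eigenfunctions of $C$. Estimate $\langle Z,\phi_i\rangle$, for $i\le N$, by $n^{-1}\sum_{\mathbf u\in U}Z(\mathbf u)\phi_i(\mathbf u)$. Each estimate has mean square error at most $n^{-1}\mathbb E\int Z^2\phi_i^2=1/n$. The conditional mean is at least as accurate as the resulting predictor, so $\mathbb E\operatorname{err}(U)^2\le\varepsilon_N^2+N/n$. Take $N=\lceil e^{R'd}\rceil$ with $H<R'<R$. ∎

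### A.2 The quadratic upper bound

Let $e_k$ denote the $k$-th elementary symmetric polynomial. For a positive probability vector $\mu=(\mu_1\ge\cdots\ge\mu_M)$, put
$$F_\mu(k)=1-(k+1)\frac{e_{k+1}(\mu)}{e_k(\mu)}\quad(0\le k<M),\qquad F_\mu(k)=1\quad(k\ge M).$$

**Lemma A.4** [From Borcea et al. (2009) and Deshpande et al. (2006)]. *Let $L$ be a positive definite $M\times M$ matrix with trace one and spectrum $\mu$. There is a random ordering of $\{1,\ldots,M\}$ whose initial segments $S_k$ satisfy*
$$\mathbb E\operatorname{tr}\big(L_{\cdot,S_k}L_{S_k,S_k}^{-1}L_{S_k,\cdot}\big)=F_\mu(k)\qquad(1\le k\le M).$$

*Proof.* The law $\mathbb P(S)\propto\det L_{S,S}$ on all subsets is determinantal, with positive contraction kernel $L(I+L)^{-1}$. Borcea et al. prove that such laws are strongly Rayleigh (their Section 3.3). They also prove that a strongly Rayleigh law conditioned on $|S|=k-1$ is stochastically dominated, under inclusion, by the law conditioned on $|S|=k$, whenever both events have positive probability (their Theorem 4.19).

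By Strassen's theorem, consecutive conditional laws can be coupled by inclusion. Composing these couplings gives $S_1\subset\cdots\subset S_M$ with $\mathbb P(S_k=S)=\det L_{S,S}/e_k(\mu)$.

By the Schur complement formula, one minus the trace in the statement equals $\sum_{i\notin S}\det L_{S\cup i,S\cup i}/\det L_{S,S}$ when $S_k=S$. Taking expectations counts each set of size $k+1$ exactly $k+1$ times. ∎

The following inequality is the main step.

**Lemma A.5.** *For every $k\ge1$, $F_\mu(k)$ is at least the sum of any $k$ of the products $\mu_i\mu_l$, indexed by distinct ordered pairs $(i,l)$.*

*Proof.* We may assume $k<M$. Let $T_k$ be the largest such sum, and put $s_m=\sum_{i\le m}\mu_i$ and $t_m=1-s_m$.

The square $\{1,\ldots,m\}^2$ contains $2m-1$ pairs with an entry equal to 1. Each has product at least $\mu_1\mu_{m+1}$, while every pair outside the square has product at most $\mu_1\mu_{m+1}$. By exchanging pairs, a maximizing set of size $2m-1$ can be taken inside the square, and one of size $2m$ can be taken with at most one pair outside it. Thus
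$$T_{2m-1}\le s_m^2,\qquad T_{2m}\le s_m^2+\mu_1\mu_{m+1}\le\big(s_m+\tfrac12\mu_{m+1}\big)^2.\tag{8}$$

Let $e_k^{(i)}$ be the elementary symmetric polynomial of $\mu$ with $\mu_i$ omitted, and put $\pi_i=\mu_ie_{k-1}^{(i)}/e_k>0$. Since $\sum_i\mu_i=1$,
$$F_\mu(k)=\frac1{e_k}\sum_{|S|=k}\Big(\prod_{l\in S}\mu_l\Big)\sum_{i\in S}\mu_i=\sum_i\mu_i\pi_i .$$
For any real numbers $c_i$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_ic_i\mu_i\Big)^2\le F_\mu(k)\,\Sigma,\qquad\Sigma:=\sum_ic_i^2\frac{\mu_i}{\pi_i}.\tag{9}$$

We bound $\mu_i/\pi_i$ using the estimate of Guruswami and Sinop (2012) for ratios of elementary symmetric polynomials. If $i\le r\le k$, every $k$-set avoiding $i$ contains at least $k-r+1$ indices larger than $r$. Hence $(k-r+1)e_k^{(i)}\le t_re_{k-1}^{(i)}$, and
$$\frac{\mu_i}{\pi_i}=\mu_i+\frac{e_k^{(i)}}{e_{k-1}^{(i)}}\le\mu_i+\frac{t_r}{k-r+1}.\tag{10}$$

Suppose that $k=2m-1$. Take $c_i=1$ for $i\le m$ and $c_i=0$ otherwise. Using (10) with $r=m$ gives $\Sigma\le s_m+t_m=1$.

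Suppose that $k=2m$. Take the same $c_i$, except that $c_{m+1}=1/2$. If $t_{m+1}/m\le3\mu_{m+1}$, use $r=m+1$ for all terms:
$$\Sigma\le s_m+t_{m+1}+\tfrac14\big(\mu_{m+1}+t_{m+1}/m\big)\le s_m+t_{m+1}+\mu_{m+1}=1.$$
Otherwise, use $r=m$ for $i\le m$ and $r=m+1$ for the last term. Since $3m\ge m+1$,
$$\Sigma\le s_m+\frac{m\,t_m}{m+1}+\frac{t_{m+1}}{3m}\le s_m+t_m=1.$$
In every case, (8) and (9) give $T_k\le F_\mu(k)$. ∎

**Theorem A.6.** *For every $d\ge1$, every kernel (1) and every $N\ge1$, there is a generalized sparse grid $U$ with $|U|\le N^2$ and*
$$W_2(Z,\hat Z_U)\le\operatorname{err}(U)\le\sqrt2\,\varepsilon_N.$$

*Proof.* Let $z_1,\ldots,z_M$ be the midpoints of $M\ge N$ equal subintervals of $[0,1]$, and set
$$\rho_j^M=\frac1M\sum_iK_j(\cdot,z_i)\otimes K_j(\cdot,z_i),\qquad\rho^M=\bigotimes_j\rho_j^M.$$
By continuity of the kernels, the trace norm $\delta=\|\rho^M-\rho\|_1$ tends to zero as $M\to\infty$. The positive spectrum $\mu^{(j)}$ of $\rho_j^M$ is the spectrum of $L_j=[K_j(z_i,z_l)/M]_{i,l}$.

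In each coordinate independently, order the points $z_i$ by applying Lemma A.4 to $L_j$. The trace in that lemma is $\sum_{a\le k}\langle\psi_{j,a},\rho_j^M\psi_{j,a}\rangle$. Thus the numbers $\bar p_{j,a}=\mathbb E\langle\psi_{j,a},\rho_j^M\psi_{j,a}\rangle$, $a\le M$, form a probability vector with partial sums $F_{\mu^{(j)}}(k)$.

Let $w_j$ list the $M^2$ products $\mu_i^{(j)}\mu_l^{(j)}$ in nonincreasing order. The entries of $\mathbf w=\bigotimes_jw_j$ are exactly the pairwise products of the positive eigenvalues of $\rho^M$. Let $s$ be the sum of the $N$ largest of these eigenvalues. Then $s\ge1-\varepsilon_N^2-\delta$, and the $N^2$ largest entries of $\mathbf w$ sum to at least $s^2$. By Lemma A.1(a), there is a deterministic downward closed set $\Lambda'$ with $|\Lambda'|\le N^2$ and $\mathbf w(\Lambda')\ge s^2$.

Let $U$ be the random grid with index set $\Lambda'\cap\{1,\ldots,M\}^d$. By independence, Lemma A.5 and Lemma A.1(b),
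$$\mathbb E\operatorname{tr}(\rho^M\Pi_U)=\Big(\bigotimes_j\bar p_j\Big)(\Lambda')\ge\mathbf w(\Lambda')\ge s^2 .$$
Some realization therefore has $\operatorname{err}(U)^2\le1-s^2+\delta$. As $M\to\infty$, the upper limit of this bound is at most $2\varepsilon_N^2-\varepsilon_N^4$. Since $\varepsilon_N>0$, a sufficiently large $M$ proves the theorem. ∎

### A.3 Lower bounds for anchored designs

The reflections below encode the familiar anchored and ANOVA-type decompositions (Kuo et al., 2010).

**Lemma A.7.** *In the Matérn case, let $(G,T)$ be either $(\mathcal H_0,\rho_0)$ or $(L_2[0,1],C_0)$. Let $P_c$ be the orthogonal projection onto $K_0(\cdot,c)$ in $G$, and put*
$$O_c=2P_c-I,\qquad T_c=\tfrac12(T+O_cTO_c).$$
*Let $q$ be a probability vector with $0<H(q)<\infty$. Suppose that, for all $c\in[0,1]$ and all $k$, the $k$ largest eigenvalues of $T_c$ sum to at most $q_1+\cdots+q_k$.*

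*If $U_d$ is anchored and $|U_d|\le e^{Rd}$ with $R<H(q)$, then $\operatorname{tr}(T^{\otimes d}\Pi)\to0$, where $\Pi$ is the orthogonal projection onto $V_{U_d}$ in $G^{\otimes d}$.*

*Proof.* Let $\mathbf c$ be the anchor. Acting on the $j$-th factor, $P_{c_j}$ maps $K(\cdot,\mathbf u)$ to a multiple of the translate in which $u_j$ is replaced by $c_j$. It therefore preserves $V_{U_d}$. Being self-adjoint, it commutes with $\Pi$, and so does $O_{c_j}$.

Conjugating $T^{\otimes d}$ by $O_{c_j}$ thus leaves its trace against $\Pi$ unchanged. Averaging in each coordinate in turn gives
$$\operatorname{tr}(T^{\otimes d}\Pi)=\operatorname{tr}\big((T_{c_1}\otimes\cdots\otimes T_{c_d})\Pi\big).$$
The right side is at most the sum of the $|U_d|$ largest eigenvalues of $\bigotimes_jT_{c_j}$. By Lemma A.1(a) and (b), this is at most the sum of the $|U_d|$ largest entries of $q^{\otimes d}$. Lemma A.1(c) completes the proof. ∎

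**Theorem A.8.** *Consider the Matérn case, with $d\to\infty$.*

*(a) For every $\nu,\omega>0$ there is $H'>H$ with the following property. If $U_d$ is anchored, $|U_d|\le e^{H'd}$, and $Y_d$ is any process with paths in $V_{U_d}$, then $\liminf W_2(Z,Y_d)\ge1$.*

*(b) Let $0<\nu<1$ and $\delta>0$, and let $\gamma_\nu$ be given by (6). For every sufficiently large fixed $\omega$:*

- *all anchored designs with $|U_d|\le e^{(\gamma_\nu-\delta)Hd}$ satisfy $W_2(Z,\hat Z_{U_d})\to1$ and $\operatorname{err}(U_d)\to1$;*
- *some generalized sparse grids on the dyadic sequence, with $|U_d|\le e^{(\gamma_\nu+\delta)Hd}$, satisfy $\operatorname{err}(U_d)\to0$.*

*Proof.* (a) Use Lemma A.7 with $T=C_0$. The sum of the $k$ largest eigenvalues is convex and unitarily invariant, so for $T_c$ it is at most $\lambda_1+\cdots+\lambda_k$.

We claim that $\|T_c\|<\lambda_1$. Since $K_0>0$, the Perron–Jentzsch theorem shows that $\lambda_1$ is simple, with a positive eigenfunction $\phi$. If $\|T_c\|=\lambda_1$, there is a unit vector $f$ such that both $f$ and $O_cf$ maximize the quadratic form of $C_0$. Then $O_c\phi=\pm\phi$. The minus sign would make the positive functions $\phi$ and $K_0(\cdot,c)$ orthogonal. The plus sign contradicts Lemma A.2(b). This proves the claim.

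By continuity in $c$, there is $0<\zeta<(\lambda_1-\lambda_2)/2$ with $\|T_c\|\le\lambda_1-\zeta$ for all $c\in[0,1]$. Lemma A.7 applies with
$$q=(\lambda_1-\zeta,\lambda_2+\zeta,\lambda_3,\ldots),$$
and strict concavity gives $H(q)>H$. Choose $H'\in(H,H(q))$. Then (2) gives $W_2^2(Z,Y_d)\ge1-\operatorname{tr}(C\Pi)\to1$.

(b) For the lower bound, use Lemma A.7 with $T=\rho_0$. The unit vector $K_0(\cdot,c)$ is an eigenvector of $T_c$ with eigenvalue $\int K_0(x,c)^2dx$. For large $\omega$ this exceeds $1/2$ for every $c$, so it is the largest eigenvalue. We may therefore take $q=(1-\beta,\beta)$.

It follows that $v(U_d)\to0$ whenever $|U_d|\le e^{Rd}$ with $R<h(\beta)$. By Lemma A.2(c), $h(\beta)/H\to\gamma_\nu$ as $\omega\to\infty$. Now apply (3).

For the upper bound, put $q_1=p_1$ and $q_a=(1-p_1)/(a(a-1))$ for $a\ge2$. For large $\omega$ this probability vector is nonincreasing. Hence
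$$\Lambda=\Big\{\mathbf a:\prod_jq_{a_j}\ge e^{-Rd}\Big\}$$
is downward closed, and it has at most $e^{Rd}$ elements. By (4) and the law of large numbers, the corresponding grid has $v(U_d)\to1$ provided that
$$R>\sum_ap_a\log(1/q_a)=h(1-p_1)+\sum_{a\ge2}p_a\log(a(a-1)).$$
By Lemma A.2(c), the right side is $(\gamma_\nu+o(1))H$ as $\omega\to\infty$. ∎

**Theorem A.9.** *For every $\theta<2$ there are Matérn parameters $\nu,\omega$ and integers $N_d$ such that, as $d\to\infty$:*

- *$N_d$ independent uniform points satisfy $\mathbb E\operatorname{err}(U)^2\to0$, and hence $\varepsilon_{N_d}\to0$;*
- *all anchored designs with $\mathcal O(N_d^\theta)$ points satisfy $W_2(Z,\hat Z_{U_d})\to1$.*

*Thus Theorem A.6 fails with $c_1N^\theta$ points and error $c_2\varepsilon_N$, for all constants $c_1,c_2$. The constant $\sqrt2$ in its bound on $\operatorname{err}(U)$ is also optimal.*

*Proof.* We may assume $\theta\ge1$. Choose $\nu$ and $\delta$ with $\gamma_\nu-\delta>\theta$, and choose $\omega$ as in Theorem A.8(b). Take $R>H$ with $\theta R<(\gamma_\nu-\delta)H$, and put $N_d=\lceil e^{Rd}\rceil$. Both claims follow from Lemma A.3 and Theorem A.8(b).

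For $d=N=1$, the smallest value of $\operatorname{err}(U)^2/\varepsilon_1^2$ with $|U|\le1$ is $\beta/\alpha$. By Lemma A.2(c), this can be arbitrarily close to 2. ∎

### A.4 Rate of convergence of the standard grid

**Lemma A.10.** *For a kernel (1) and a finite design $U$, put $S=\rho^{1/2}$, $Q=I-\Pi_U$ and $W=W_2(Z,\hat Z_U)$. Let $\mu_i$ be the eigenvalues of $\rho$. For every integer $L\ge1$,*
$$W\le\|QSQ\|_{\rm HS}\le\sqrt{6L}\,W+\Big(\sum_{\mu_i\le2^{-L}}\mu_i\Big)^{1/2}.$$

*Proof.* Write $\Pi=\Pi_U$. The polar decomposition of $J$ identifies the two laws isometrically with the centered Gaussian laws on $\mathcal H$ of covariances $\rho$ and $S\Pi S$. The Gaussian distance formula of Gelbrich (1990) gives
$$W^2=1+\operatorname{tr}(\rho\Pi)-2\operatorname{tr}(\Pi S^4\Pi)^{1/2}.$$
Also $\|QSQ\|_{\rm HS}^2=1-2\operatorname{tr}(\rho\Pi)+\|\Pi S\Pi\|_{\rm HS}^2$.

Take an orthonormal basis of $V_U$ that diagonalizes $\Pi S^4\Pi$. For a basis vector $f$, let $m_r=\langle f,S^rf\rangle$. Hölder's inequality and the arithmetic–geometric mean inequality give
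$$3m_2\le3m_1^{2/3}m_4^{1/3}\le m_1^2+2m_4^{1/2}.$$
Summing over the basis yields $3\operatorname{tr}(\rho\Pi)\le\|\Pi S\Pi\|_{\rm HS}^2+2\operatorname{tr}(\Pi S^4\Pi)^{1/2}$. This is the first inequality.

For the second, work in an eigenbasis of $\rho$ and put
$$D=\sum_{i,l}\frac{\mu_i\mu_l}{\mu_i+\mu_l}Q_{il}^2 .$$
This expression comes from the Riemannian form of the Gaussian Wasserstein metric (Bhatia et al., 2019). Let $D_n$ be the part of the sum with $i,l\le n$. Let $\Gamma$ have entries $\sqrt{\mu_i\mu_l}\,Q_{il}/(\mu_i+\mu_l)$ for $i,l\le n$, and zero entries elsewhere. Then $\operatorname{tr}(\Gamma SQS)=D_n$ and $\operatorname{tr}(\Gamma\rho\Gamma)=D_n/2$.

Since $S\Pi S\preceq\rho$, every coupling $(X,Y)$ of the two laws satisfies
$$D_n=\mathbb E\langle X-Y,\Gamma(X+Y)\rangle\le(\mathbb E\|X-Y\|^2)^{1/2}\cdot2\sqrt{D_n/2}.$$
Hence $D\le2W^2$.

Let $E_m$ be the spectral projection of $\rho$ for $(2^{-m-1},2^{-m}]$. Within one such interval, $\sqrt{\mu_i\mu_l}\le3\mu_i\mu_l/(\mu_i+\mu_l)$. Moreover, $\|QSE_mQ\|_{\rm HS}^2$ is the sum of $\sqrt{\mu_i\mu_l}\,Q_{il}^2$ over pairs in that interval. Therefore
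$$\sum_{m\ge0}\|QSE_mQ\|_{\rm HS}^2\le3D\le6W^2 .$$
Apply the triangle and Cauchy–Schwarz inequalities to the terms with $m<L$, and bound the remainder by $\|S\sum_{m\ge L}E_m\|_{\rm HS}$. ∎

**Theorem A.11.** *In the Matérn case, fix $a>1$, let $U_d=\mathcal U(\lfloor ad\rfloor,d)$, and use the notation of Section 3.3. Then $d^{-1}\log|U_d|\to g(a)$. If $a<a_0$, then $W_2(Z,\hat Z_{U_d})\to1$. If $a>a_0$, then*
$$-\frac1d\log W_2^2(Z,\hat Z_{U_d})\to I(a),\qquad-\frac1d\log\operatorname{err}(U_d)^2\to I_0(a),$$
*and $0<I_0(a)<I(a)<\infty$.*

*Proof.* Level $t$ adds $2^{t-1}$ univariate points. Thus $|U_d|=\sum_{\ell=d}^{\lfloor ad\rfloor}2^{\ell-d}\binom{\ell-1}{d-1}$, and Stirling's formula gives $g(a)$.

We have $Q=\sum_{t_1+\cdots+t_d>ad}\bigotimes_j\Delta_{t_j}$. For independent copies $(A_j,B_j)$ of the pair in (7), it follows that
$$\operatorname{err}(U_d)^2=\mathbb P\Big(\sum_jA_j>ad\Big),\qquad\|QSQ\|_{\rm HS}^2=\mathbb P\Big(\sum_jA_j>ad,\ \sum_jB_j>ad\Big).\tag{11}$$
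By Lemma A.2(a), $A$ has a finite exponential moment. The case $a<a_0$ follows from the law of large numbers and (3).

Let $a>a_0$. The finite exponential moment gives $I_0(a)>0$. Since $\rho_0$ is positive and injective, $\mathbb P(A=B=t)>0$ for every $t$. Taking $t\ge x$ shows that $I(x)$ and $I_0(x)$ are finite for all $x$. Both functions are convex, and hence continuous. Cramér's theorem gives the rate $I_0(a)$ for the first probability in (11).

Chernoff's inequality bounds the second probability by $e^{-dI(a)}$. For the reverse bound, we use Cramér's theorem in $\mathbb R^2$ (Dembo and Zeitouni, 1998, Corollary 6.1.6). For every $x>a$, it bounds the probability below by $e^{-d\Psi(x)-o(d)}$, where
$$\Psi(x)=\sup_{\theta_1,\theta_2}\big\{(\theta_1+\theta_2)x-\log\mathbb Ee^{\theta_1A+\theta_2B}\big\}.$$
By symmetry and convexity we may take $\theta_1=\theta_2$. By Jensen's inequality we may take this value nonnegative. Thus $\Psi(x)=I(x)$, and letting $x\downarrow a$ gives $\|QSQ\|_{\rm HS}^2=e^{-dI(a)+o(d)}$.

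Now apply Lemma A.10 with $L=d^2$. With $s$ from Lemma A.2(a), the sum in that lemma is at most $2^{-sd^2}(\sum_i\lambda_i^{1-s})^d$, which decays faster than any exponential. Hence $W_2^2$ also has rate $I(a)$.

It remains to show that $I(a)>I_0(a)$. The function maximized in $I_0(a)$ is upper semicontinuous and tends to $-\infty$ as $\theta\to\infty$. It therefore has a maximizer $\theta_0>0$, at which $\mathbb Ee^{\theta_0A}$ is finite. Unless $A=B$ almost surely,
$$\mathbb Ee^{\theta_0(A+B)/2}<\tfrac12\mathbb E\big(e^{\theta_0A}+e^{\theta_0B}\big)=\mathbb Ee^{\theta_0A},$$
which gives the claim. If $A=B$ almost surely, then $\rho_0^{1/2}$ commutes with $\Delta_1$. Since $\rho_0$ acts on functions by the same integral as $C_0$, the function $K_0(\cdot,\frac12)$ is then an eigenfunction of $C_0$. This contradicts Lemma A.2(b). ∎

**Theorem A.12.** *In the Matérn case, the critical rate $g(a_0)$ of the standard grid satisfies:*

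*(a) if $\nu=1/2$, then $g(a_0)/H\to7/3$ as $\omega\to\infty$;*

*(b) $\lim_{\nu\to0}\liminf_{\omega\to\infty}g(a_0)/H=\infty$;*

*(c) for each fixed $\nu$, $g(a_0)-H\ge\log\log(1/\omega)-\mathcal O(1)$ as $\omega\to0$.*

*Proof.* Let $r_t=\mathbb P(A>t)$, which is the univariate mean square error of $\mathcal U_t$. Then $a_0-1=\sum_{t\ge1}r_t$. For $\nu<1$ and $\omega\to\infty$, Lemma A.2 gives $\alpha\le a_0-1=\mathcal O(\tau)$. Since $g(1+x)\sim x\log(1/x)$ as $x\to0$,
$$\frac{g(a_0)}H\sim\frac1\alpha\sum_{t\ge1}r_t.\tag{12}$$

(a) Here $K_0(x,y)=e^{-\tau|x-y|}$, and the univariate process is Markov. Put $\ell=2^{-t}$. At position $x$ in an interior cell of length $\ell$, the conditional variance is
$$\frac{(1-e^{-2\tau x})(1-e^{-2\tau(\ell-x)})}{1-e^{-2\tau\ell}}\sim\frac{2\tau x(\ell-x)}\ell .$$
In the two boundary cells it is $1-e^{-2\tau x}\sim2\tau x$, where $x$ is the distance to the nearest grid point. There are $1/\ell-2$ interior cells, so $r_t\sim\tau(\ell/3+4\ell^2/3)$, uniformly in $t$. The sum over $t$ is asymptotic to $7\tau/9$, while $\alpha\sim\tau/3$. Now use (12).

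(b) Let $\kappa_\nu=\|1-|x-y|^{2\nu}\|_{L_2([0,1]^2)}$. Comparing $K_0$ with the rank-one kernel $1-\tau$ gives $\lambda_2\le\tau(\kappa_\nu+o(1))$. By (2), $r_t\ge\alpha-2^t\lambda_2$. Therefore
$$\liminf_{\omega\to\infty}r_t/\alpha\ge1-2^t(2\nu+1)(\nu+1)\kappa_\nu .$$
For each fixed $t$, the right side tends to 1 as $\nu\to0$. Keeping arbitrarily many terms in (12) proves the claim.

(c) Put $t_0=\log_2(1/\omega)$. Lemma A.2(a) gives $\mathbb P(A>t)=\mathcal O(2^{-b(t-t_0)})$. Since $\lambda_1\le\int_{\mathbb R}K_0(0,x)\,dx=\mathcal O(\omega)$, we also have $\mathbb P(A\le t)\le2^t\lambda_1=\mathcal O(2^{t-t_0})$. These geometric tails imply that $a_0=t_0+\mathcal O(1)$ and that the law of $A$ has entropy $\mathcal O(1)$.

The vector $p$ is the diagonal of $\rho_0$ in an orthonormal basis, so concavity gives $H\le H(p)$. Grouping its entries into levels of size $2^{t-1}$ gives $H(p)\le(a_0-1)\log2+\mathcal O(1)$. Finally, $g(a_0)\ge(a_0-1)\log2+\log a_0$. Subtracting proves the claim. ∎

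## References

Addy, E. J., Latz, J., and Teckentrup, A. L. (2025). Lengthscale-informed sparse grids for kernel methods in high dimensions. arXiv:2506.07797.

Bhatia, R., Jain, T., and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37.

Borcea, J., Brändén, P., and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22.

Chen, H. and Tuo, R. (2024). Gaussian processes sampling with sparse grids under additive Schwarz preconditioner. arXiv:2408.00206.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2.

Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147.

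Gerstner, T. and Griebel, M. (2003). Dimension-adaptive tensor-product quadrature. *Computing*, 71.

Griebel, M., Harbrecht, H., and Multerer, M. (2025). Kernel interpolation on generalized sparse grids. arXiv:2505.12282.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *Proceedings of SODA*.

Khartov, A. A. (2015). Asymptotic analysis of average case approximation complexity of Hilbert space valued random elements. *Journal of Complexity*, 31.

Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W., and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Mathematics of Computation*, 79.

Lifshits, M. A. and Tulyakova, E. V. (2006). Curse of dimensionality in approximation of random fields. *Probability and Mathematical Statistics*, 26.

Lu, W. and Wang, H. (2022). On the power of standard information for tractability for $L_2$-approximation in the average case setting. *Journal of Complexity*, 70.

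Plaskota, L. (2000). The exponent of discrepancy of sparse grids is at least 2.1933. *Advances in Computational Mathematics*, 12.

Plumlee, M. (2014). Fast prediction of deterministic functions using sparse grid experimental designs. *Journal of the American Statistical Association*, 109.

Quiñonero-Candela, J. and Rasmussen, C. E. (2005). A unifying view of sparse approximate Gaussian process regression. *Journal of Machine Learning Research*, 6.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.

Wasilkowski, G. W. and Woźniakowski, H. (1999). Weighted tensor product algorithms for linear multivariate problems. *Journal of Complexity*, 15.
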